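# Can a Classification Procedure Always Pass? Sharp Validation Sizes for Goodness-of-Fit Tests That Reuse the Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The BAGofT of Zhang, Ding and Yang fits a classification procedure on $n$ training observations, forms groups using the same observations, and computes a Pearson-type statistic on $m$ validation observations. Its power guarantee assumes that the grouping finds a poorly fitted region. We ask what can be guaranteed without this assumption. A test is called passable if a single procedure makes it behave as it would under an exact fit, at every distribution in a class. We determine where passability ends in two settings.

When the responses are noisy and the covariate density is bounded below, the threshold is $m\asymp n^{1/4}$. Below it, an explicit procedure passes any given single-split test, even at distributions where the procedure does not converge. Above it, a BAGofT with two groups rejects every procedure at some distribution. For naive Bayes distributions and tests that pre-select a fixed number of covariates, the threshold is $m\asymp n^{1/3}$.

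**Keywords:** goodness-of-fit test, classification procedure, data splitting, adaptive partition, lower bound

## 1 Introduction

A goodness-of-fit test for a classification procedure is meant to tell an analyst whether the procedure needs improvement. The binary adaptive goodness-of-fit test (BAGofT) of Zhang, Ding and Yang (2023), henceforth ZDY, does this for arbitrary procedures by splitting the data. We study the following question: *How large must the validation set be, so that no procedure can pass the test regardless of the data-generating process?*

This differs from the usual question about detection limits. A minimax lower bound shows that some alternative escapes detection. Here the concern is that, for some procedure, every alternative escapes at once. A test that cannot exclude this possibility has no power guarantee that covers all procedures. The issue is relevant to the paid learning services that motivate ZDY, since a provider can run a published test while building its classifier.

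ZDY prove consistency in their Theorem 4 under their Condition 7, which requires some group to lie almost entirely in a region of misfit. Later tests for black-box classifiers include those of Javanmard and Mehrabi (2024), Chen and Lei (2026), and Liu, Yang and Xu (2026). In sequential forecasting, Foster and Vohra (1998) and Sandroni (2003) showed that an uninformed forecaster can pass a known test. The closest result for independent observations is the outcome indistinguishability of Dwork et al. (2021), which builds on Hébert-Johnson et al. (2018). There, a predictor is repaired until given tests, applied to fresh data, cannot refute it.

Those constructions do not cover the BAGofT, whose partition may use every observation that the procedure used. Elder (2016) showed why shared data matter. With noiseless parity labels and a suitable sample size, the posterior can remain very uncertain in one direction that the data identify. To our knowledge, the validation size needed by a test that sees the training data has not been determined. We obtain the following thresholds.

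| Distributions | Tests | Every test is passable if | Some BAGofT is not passable if |
|---|---|---|---|
| Noisy responses, covariate density at least $b\le 1/2$ | All single-split tests | $m=o((bn)^{1/4})$ | $m/(1+bn)^{1/4}\to\infty$ |
| Naive Bayes, any dimension | Fixed number of pre-selected covariates | $m=o(n^{1/3})$ | $m/n^{1/3}\to\infty$ |

Several of our tools come from elsewhere. The repair step follows the boosting arguments cited above, with a direction given by Owen's (1972) multilinear formula. Hiding artificial observations among real ones is the idea behind sample amplification (Axelrod et al., 2020) and the privacy blanket (Balle et al., 2019). One example uses Shamir's (1979) secret sharing. The other is related to Elder's example and to the heavy-tailed length of selective confidence intervals (Kivaranovic and Leeb, 2021).

Section 2 formulates the problem and Section 3 states the results. Section 4 relates them to the recommendations of ZDY, and Section 5 discusses their limits. All proofs are in the appendix.

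## 2 Problem Formulation

### 2.1 Setup

Let $(X,Y)$ have distribution $P$ on $\mathbb S\times\{0,1\}$, with covariate law $P_X$ and $\pi(x)=P(Y=1\mid X=x)$. The training set $D$ and the validation set $V=(X_i,Y_i)_{i\le m}$ are independent samples of sizes $n$ and $m$. These sizes are $n_1$ and $n_2$ in ZDY. As there, $P$ may change with $n$. All limits are as $n\to\infty$.

A *procedure* maps $D$ to a fitted function $f:\mathbb S\to[0,1]$. A *test* returns a $p$-value $\mathrm{pv}(D,f,V)\in[0,1]$. Each may use its own independent random seed, and all maps are assumed jointly measurable. A procedure may be designed with knowledge of the test, but not of $P$.

### 2.2 The BAGofT

A BAGofT chooses a partition $G_1,\dots,G_K$ of $\mathbb S$. As ZDY allow, the choice may depend on $D$, on $f$, and on the validation covariates, but not on the validation responses. The $p$-value is the upper $\chi^2_K$ tail probability at

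$$
T=\sum_{k=1}^K\frac{\big[\sum_{i:X_i\in G_k}\{Y_i-f(X_i)\}\big]^2}{\sum_{i:X_i\in G_k}f(X_i)\{1-f(X_i)\}}.
$$

We set $0/0=0$ and $t/0=\infty$ for $t>0$.

**Condition 1 (Group sizes).** Every group contains at least $\underline m$ validation observations, where $\underline m/m^{5/7}\to\infty$.

### 2.3 Passing a test

Let $V^0$ have the same covariates as $V$, with responses redrawn independently from Bernoulli$(f(X_i))$. This is the validation set that would be seen if the fit were exact. Define

$$
F(u)=P\{\mathrm{pv}(D,f,V)\le u\mid D,f\},\qquad F^0(u)=P\{\mathrm{pv}(D,f,V^0)\le u\mid D,f\},
$$

and put

$$
\delta(u)=F(u)-F^0(u),\qquad \Delta_P=E\int_0^1\delta(u)^2\,du .
$$

**Definition 1 (Passable test).** A sequence of tests is *passable* over classes $\mathcal P_n$ if some sequence of procedures satisfies $\sup_{P\in\mathcal P_n}\Delta_P\to0$.

Two facts connect this definition with rejection probabilities of a BAGofT. First, suppose that $c\le f\le1-c$ for a constant $c>0$. The proof of Theorem 3 of ZDY, which applies Bentkus (2005), gives

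$$
\sup_u|F^0(u)-u|\le C(c)\,m^{5/4}\underline m^{-7/4}. \tag{1}
$$

The right side tends to zero under Condition 1.

Second, for any $f$, the statistic computed on $V^0$ has mean at most $K$. For fixed $K$, Markov's inequality therefore makes $F^0(u)$ uniformly small when $u$ is small. Hence the test is not passable if, for every procedure, $T$ diverges with probability bounded away from zero under some distributions in the class.

## 3 Sharp Validation Sizes

### 3.1 A procedure that passes

Fix a reference probability measure $Q$ on $\mathbb S$, such as the uniform distribution on a cube.

**Condition 2 (Noisy responses).** For a constant $c\in(0,1/2)$, we have $c\le\pi\le1-c$.

**Condition 3 (Covariate density bounded below).** For some $b\in[0,1]$, we have $P_X\ge bQ$.

Let $\mathcal P(b,c)$ be the class of distributions satisfying both conditions. Conditions 1 and 2 are those of ZDY. Condition 3 is customary when uniform convergence is sought. It leaves $P_X$ unknown, and $b$ may depend on $n$.

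We first turn the test into a direction for repairing a fit. Fix a training set, a fit $f$, and a level $u$. For a validation set $V=(\mathbf x,\mathbf y)$, let $\psi_{\mathbf x}(\mathbf y)$ be the probability, over the seed of the test, that the $p$-value is at most $u$. For $\mathbf z\in[0,1]^m$, let $\Psi_{\mathbf x}(\mathbf z)$ be the mean of $\psi_{\mathbf x}$ under independent Bernoulli$(z_i)$ responses. With $\mathbf q=(f(x_1),\dots,f(x_m))$, define

$$
e(V)=\psi_{\mathbf x}(\mathbf y)-\Psi_{\mathbf x}(\mathbf q),\qquad
g_i(V)=\int_0^1\partial_i\Psi_{\mathbf x}\{\mathbf q+t(\mathbf y-\mathbf q)\}\,dt .
$$

The direction is

$$
H_V(x)=\sum_{i=1}^m g_i(V^{i\leftarrow x}),
$$

where $V^{i\leftarrow x}$ is $V$ with its $i$th covariate replaced by $x$.

The procedure has no spare data on which to rehearse the test. It therefore takes validation sets out of its training set and fills the gaps with artificial observations.

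> **Algorithm 1 (A passing procedure).** Suppose $b>0$ and $2m\le n$. Set $\tau=2m/\sqrt{2bcn}$, $\eta=\sqrt{c\tau/m}$ and $k_0=\lceil1/\tau\rceil$. Let $A_0(D)\equiv1/2$, and define $A_{k+1}(D)$ as follows.
>
> 1. Choose $2m$ distinct positions of $D$ uniformly at random. Divide the observations there into two batches $V'$ and $V''$ of size $m$.
> 2. Fill these positions with independent draws from $\bar Q=Q\otimes\mathrm{Bernoulli}(1/2)$. Call the result $D^-$, and compute $f=A_k(D^-)$.
> 3. Draw $u$ uniformly from $[0,1]$. Form $e$ and $H$ using the training set $D^-$, the fit $f$, and the level $u$.
> 4. Return $f+\eta\,e(V')H_{V''}$, truncated pointwise to $[c,1-c]$.
>
> The procedure draws $k$ uniformly from $\{0,\dots,k_0-1\}$ and outputs $A_k(D)$.

### 3.2 Theory for general distributions

**Theorem 1 (Passing below the fourth root).** Let $b>0$ and $2m\le n$. For every test, Algorithm 1 satisfies

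$$
\sup_{P\in\mathcal P(b,c)}\Delta_P\le 3c^{-3/4}\,\frac{m}{(bn)^{1/4}}.
$$

If $u$ is fixed at a level $\alpha$ in Step 3, the same bound holds for $E\,\delta(\alpha)^2$.

The bound does not depend on the dimension, the number of groups, or the complexity of the partition rule.

**Corollary 1 (Uniform $p$-values under every distribution).** Consider any BAGofT satisfying Condition 1 with $m=o((bn)^{1/4})$. When it assesses Algorithm 1, its $p$-value converges in distribution to Uniform$[0,1]$ under every sequence $P_n\in\mathcal P(b,c)$. If $Q$ is nonatomic, one such sequence satisfies

$$
P_X\{x:|f(x)-\pi(x)|\ge1/2-c\}\ge1/5
$$

with probability tending to one.

The last display puts the procedure under the alternative hypothesis of ZDY for every null rate $r_n\to0$. The next theorem shows that the fourth root cannot be improved, including its dependence on $b\le1/2$.

**Theorem 2 (Rejection above the fourth root).** Let $Q$ be nonatomic and $0\le b\le1/2$. Suppose that $m/(1+bn)^{1/4}\to\infty$. Then there are priors on $\mathcal P(b,c)$ and a BAGofT with two groups, each containing at least $m/3$ validation observations, such that

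$$
\mathrm{pv}(D,f,V)\to_p0
$$

for every sequence of procedures. The probability includes the draw of $P$ from the prior.

The prior and the partition rule do not depend on the procedure. The case $b=0$ shows that Condition 3 cannot be dropped from Theorem 1. Without it, any $m\to\infty$ suffices for rejection.

### 3.3 Theory for tests with covariate pre-selection

In high dimensions, ZDY recommend selecting a few covariates on the training set and forming the groups from them. Their data examples use five.

**Condition 4 (Pre-selection of size $s$).** Using $D$, $f$ and its seed, the test selects a set $J$ of at most $s$ covariates. Its $p$-value depends on $V$ only through $(X_{i,J},f(X_i),Y_i)_{i\le m}$.

This condition covers the Random Forest partition of ZDY after pre-selection, as well as Hosmer–Lemeshow grouping.

We study such tests over naive Bayes distributions. For $\theta\in(-1,1)^p$, define $P_\theta$ as follows. The response $Y$ is Bernoulli$(1/2)$, and $X_j=(2Y-1)W_j$. The $W_j$ are independent signs with means $\theta_j$, independent of $Y$. The conditional probability function is then logistic:

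$$
\operatorname{logit}\pi_\theta(x)=2\sum_{j=1}^p x_j\operatorname{artanh}\theta_j .
$$

Let $\mathcal N_p=\{P_\theta:\|\theta\|_2\le1/2\}$. Conditions 2 and 3 are not assumed in this subsection.

**Theorem 3 (Passing below the cube root).** For every $p$ and every test satisfying Condition 4 with $s\ge1$, there is a procedure such that

$$
\sup_{P\in\mathcal N_p}E\sup_u|\delta(u)|\le Cs\,(m^3/n)^{1/10},
$$

where $C$ is an absolute constant. The procedure consists of a randomized variable selection followed by a naive Bayes fit.

Passing is again not a consequence of accuracy. For large $p$, every procedure has error bounded away from zero somewhere in $\mathcal N_p$; see Appendix B.

**Theorem 4 (Rejection above the cube root).** Fix $s\ge1$ and suppose that $m/n^{1/3}\to\infty$. Then there are dimensions $p=p_n$, priors on $\mathcal N_p$, and a rule that selects $s$ covariates from $D$ alone, with the following property. The BAGofT whose groups are the $2^s$ sign patterns of these covariates satisfies

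$$
\liminf_{n\to\infty}P\{\mathrm{pv}(D,f,V)\le\alpha\}\ge1-2^{-s}
$$

for every $\alpha>0$ and every sequence of procedures. The probability includes the draw from the prior. The group sizes satisfy Condition 1 with probability tending to one.

For $s=5$, the bound is $31/32$. The procedure can compute the groups before choosing its fit, and it is still rejected.

The following informal count explains the exponent. A covariate with effect $a$ is visible on the validation set when $ma^2$ is large, and the class has room for about $a^{-2}$ such covariates. The training log-likelihood ratio of each has standard deviation about $a\sqrt n$. With probability of order $1/(a\sqrt n)$, it nearly cancels suitably chosen prior odds, so that the covariate is equally likely to be active or inactive. Such undecided covariates exist when $a^{-3}n^{-1/2}$ is large. The two requirements are compatible exactly when $m/n^{1/3}$ is large.

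## 4 Implications for the Use of the BAGofT

**Slow null rates.** Theorem 3 of ZDY controls the size when $m=o(r_n^{-6/5})$. If $r_n\ge n^{-5/24}$, this forces $m=o(n^{1/4})$. An example is the rate $n^{-2/(4+p)}$ for twice differentiable functions of $p\ge6$ covariates. For fixed $b>0$, Corollary 1 then applies to every permitted validation size and every partition rule satisfying Condition 1. Thus no improvement of the partition algorithm can replace their Condition 7, even if power is requested at only one distribution for each procedure.

**The default split.** The choice $m\approx5\sqrt n$, which ZDY suggest for parametric models, lies above both thresholds. So do their proportional splits for general procedures. At these sizes, partition rules that cannot be passed exist. We do not show that their Random Forest rule is one of them.

**What a partition can look for.** The algorithm of ZDY looks for large training residuals, which a procedure can remove. The rule in Theorem 4 looks for effects that the training data leave undecided. No refitting on the same data can remove this uncertainty.

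## 5 Conclusion and Discussion

We have determined, in two settings, the smallest order of validation size at which a test that reuses the training data can have power against every procedure. In both, a BAGofT with a fixed number of groups attains the threshold. Replacing its statistic by another one would not lower that order.

The results have limits. The example in Theorem 2 is artificial. Its partition uses the validation covariates, and its covariate densities have no common upper bound. The example in Theorem 4 uses a standard model and training data only, but near the threshold it needs very many covariates. Appendix B shows that this is unavoidable. We make no claim about computing time. We also do not treat bootstrap calibration over multiple splits, which reruns the procedure.

The threshold for a known covariate law under Condition 2 remains open. Theorem 1 with $b=1$ shows that it is at least of order $n^{1/4}$. We conjecture that it is $n^{1/3}$, up to logarithmic factors.

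## Appendix A: Proofs of the Main Theorems

### A.1 Proof of Theorem 1 (Passing below the fourth root)

We may assume that the stated bound is less than one, which implies $\tau<1$. Norms and inner products of functions are those of $L^2(P_X)$.

**Lemma 1 (Repair direction).** Fix a training set, a level $u$, and a fit with $c\le f\le1-c$. If $V\sim P^m$, then $|e(V)|\le1$ and

$$
E\,e(V)=E\langle H_V,\pi-f\rangle=\delta(u),\qquad E\|H_V\|^2\le2m/c .
$$

*Proof.* The statements about $e$ follow from its definition. Since $\Psi_{\mathbf x}$ is multilinear, $g_i(V)$ does not depend on $y_i$. Integrating along the segment from $\mathbf q$ to $\mathbf y$ gives

$$
e(V)=\sum_{i=1}^m g_i(V)\{y_i-f(x_i)\}. \tag{2}
$$

Let $\xi_i$ be independent Bernoulli$(z_i)$ variables with $0<z_i<1$. Their standardized versions are orthonormal. The covariance of $\psi_{\mathbf x}(\xi)$ with the $i$th of these is $\sqrt{z_i(1-z_i)}\,\partial_i\Psi_{\mathbf x}(\mathbf z)$. By Bessel's inequality,

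$$
\sum_i z_i(1-z_i)\{\partial_i\Psi_{\mathbf x}(\mathbf z)\}^2\le\operatorname{Var}\psi_{\mathbf x}(\xi)\le1/4 .
$$

Take $\mathbf z=\mathbf q+t(\mathbf y-\mathbf q)$ with $t<1$. Concavity gives $z_i(1-z_i)\ge(1-t)q_i(1-q_i)\ge(1-t)c/2$. The Euclidean norm of $\nabla\Psi_{\mathbf x}(\mathbf z)$ is therefore at most $\{2c(1-t)\}^{-1/2}$. Integrating over $t$ yields

$$
\sum_i g_i(V)^2\le2/c. \tag{3}
$$

Replacing $X_i$ by an independent draw from $P_X$ preserves the joint law of all covariates and of the responses other than $Y_i$. Hence

$$
E\langle H_V,\pi-f\rangle=\sum_iE\big[g_i(V)\{\pi(X_i)-f(X_i)\}\big]=\sum_iE\big[g_i(V)\{Y_i-f(X_i)\}\big].
$$

This equals $\delta(u)$ by (2). The same replacement, the Cauchy–Schwarz inequality and (3) give $E\|H_V\|^2\le m\sum_iEg_i(V)^2\le2m/c$. ∎

**Lemma 2 (Hidden replacements).** If $D\sim P^n$, then $D^-$, $V'$ and $V''$ are independent, and both batches have law $P^m$. The law of $D^-$ is within total variation distance $\tau$ of $P^n$.

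*Proof.* The first statement follows by conditioning on the chosen positions.

Conditions 2 and 3 give $P\ge2bc\,\bar Q$. Thus $\ell=d\bar Q/dP$ exists, and $\kappa=E_P\ell^2-1\le1/(2bc)$. The density of $D^-$ with respect to $P^n$ is the average of $\prod_{i\in I}\ell(x_i,y_i)$ over sets $I$ of size $2m$. For two independent uniform sets $I,I'$ of this size, the $\chi^2$ divergence satisfies

$$
1+\chi^2=E(1+\kappa)^{|I\cap I'|}\le\sum_{j=0}^{2m}\binom{2m}{j}\Big(\frac{2m\kappa}{n}\Big)^j\le e^{4m^2\kappa/n}\le e^{\tau^2}.
$$

The first inequality holds because a fixed set of size $j$ lies in $I'$ with probability at most $(2m/n)^j$. The total variation distance is at most $\frac12(e^{\tau^2}-1)^{1/2}\le\tau$. ∎

Now let $R_k=E\|A_k(D)-\pi\|^2$ for $D\sim P^n$, and let $\Delta^{(k)}$ be the value of $\Delta_P$ for the procedure $A_k$.

The loss of $A_{k+1}$ lies in $[0,1]$ and is a function of $D^-$, the two batches, and independent seeds. By Lemma 2, changing the law of $D^-$ to $P^n$ changes its mean by at most $\tau$. Truncation cannot increase the distance to $\pi$. Expand the square in Step 4 and apply Lemma 1 to the two independent batches. This gives

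$$
R_{k+1}\le R_k-2\eta\Delta^{(k)}+2\eta^2m/c+\tau .
$$

Sum over $k<k_0$ and use $R_0\le1/4$ and $1/k_0\le\tau$. We obtain

$$
\Delta_P=\frac1{k_0}\sum_{k<k_0}\Delta^{(k)}\le\frac{\eta m}{c}+\frac{\tau}{\eta}=2\sqrt{\frac{m\tau}{c}}=2^{5/4}c^{-3/4}\frac{m}{(bn)^{1/4}} .
$$

The argument is unchanged when $u$ is fixed at $\alpha$. ∎

### A.2 Proof of Corollary 1 (Uniform $p$-values under every distribution)

The fit takes values in $[c,1-c]$. By (1) and Theorem 1,

$$
\int_0^1|P(\mathrm{pv}\le u)-u|\,du\le\Delta_P^{1/2}+o(1)\to0 .
$$

This implies convergence in distribution.

For the second statement, take $P_X=Q$ and divide $\mathbb S$ into $n^2$ cells of equal probability. On each cell, set $\pi$ equal to $c$ or $1-c$ by an independent fair coin. Given $D$ and $f$, the coins of the at least $n^2-n$ unsampled cells remain independent and fair. In each cell, at least one of the two values is at distance $1/2-c$ or more from $f$ on at least half of the cell.

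By the law of large numbers, the displayed inequality holds with probability tending to one, averaged over the coins. It therefore does so for some fixed choice of the coins at each $n$. ∎

### A.3 Proof of Theorem 2 (Rejection above the fourth root)

The covariates will reveal hidden features one after another as observations accumulate. The test, which sees $m$ more covariates, will be one feature ahead of the procedure.

**The prior.** Put $t_*=(1+bn)^{1/4}$ and $h=\lfloor m/4\rfloor$. Let $t_1<\dots<t_L$ be the positive multiples of $h$ in

$$
\big[\,n(1-b)-mt_*,\ \ n(1-b)+mt_*+h+2\,\big].
$$

Add the next multiple if necessary to make $L$ odd. Then $L=O(t_*)=o(m)$.

Let $M=(n+m)^3$, and let $\mathbb F$ be the field with $2^M$ elements. Fix a bijection between $\mathbb F$ and $\{-1,1\}^M$. Also identify $[M]=\{1,\dots,M\}$ with $M$ distinct nonzero field elements.

Independently for $l\le L$, draw a polynomial $\gamma_l$ of degree less than $t_l$ with independent uniform coefficients. Its values at up to $t_l$ distinct points are independent and uniform, and any $t_l$ such values determine it. Write $\phi_l(z)$ for the $z$th sign of $\gamma_l(0)$. The variables $\phi_l(z)$ are independent fair signs.

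Divide $\mathbb S$ into cells of equal $Q$-probability, indexed by

$$
(v,z,w_1,\dots,w_L)\in[M]\times[M]\times\mathbb F^L .
$$

With probability $b$, draw $X$ from $Q$. Otherwise call the observation *informative*. In that case set $v=1$, draw $z$ uniformly, set $w_l=\gamma_l(z)$ for all $l$, and draw $X$ from $Q$ restricted to that cell. Finally, with $\rho=1/2-c$, set

$$
\pi(x)=\frac12+\rho\operatorname{sign}\Big\{\sum_{l=1}^L\phi_l(z)\Big\}.
$$

Every resulting distribution belongs to $\mathcal P(b,c)$.

**The partition.** Condition on which observations are informative and on all their indices $v$ and $z$. These are independent of the polynomials. Let $N$ be the number of informative training observations. With probability tending to one, all of the following hold.

- The $n+m$ indices $z$ are distinct, and only informative observations have $v=1$.
- $|N-n(1-b)|\le mt_*$. Indeed, Chebyshev's inequality bounds the failure probability by $t_*^2/m^2$.
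- At least $h+2$ validation observations are informative.

We work on this event. The test finds $N$ from the indices $v$ and takes the smallest $l$ with $t_l\ge N+3$. Then $t_l\le N+h+2$, so the training and validation covariates together determine $\gamma_l$. The two groups are $\{x:\phi_l(z)=1\}$ and its complement.

The validation signs $\epsilon_i=\phi_l(z_i)$ are independent and fair. Thus both groups contain at least $m/3$ observations with probability tending to one. Whenever a step of this construction fails, the test uses any balanced partition of the validation covariates.

**The statistic.** For $i\ne i'$, the variables $(D,f,X_i,X_{i'})$ involve $\gamma_l$ only in two ways. They involve at most $N+2$ of its values at nonzero points, and they involve the signs $\phi_l(z)$ at training indices. Since $t_l\ge N+3$, those values are independent of $\gamma_l(0)$. Hence $(\epsilon_i,\epsilon_{i'})$ is independent of $(D,f,X_i,X_{i'})$. All cross terms therefore vanish in

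$$
E\Big\{\sum_i\epsilon_if(X_i)\Big\}^2\le m .
$$

The variables $\epsilon_iY_i$ are independent and bounded by one. By symmetry and Khintchine's inequality, their common mean is

$$
\frac\rho L\,E\Big|\sum_{l'=1}^L\phi_{l'}(z_i)\Big|\ge\frac{\rho}{\sqrt{3L}} .
$$

Consequently, uniformly over procedures,

$$
U=\sum_i\epsilon_i\{Y_i-f(X_i)\}\ge\frac{m\rho}{\sqrt{3L}}-O_p(\sqrt m).
$$

The two denominators in $T$ sum to at most $m/4$, so the Cauchy–Schwarz inequality gives $T\ge4U^2/m$. Since $m/L\to\infty$, we conclude that $T\to_p\infty$. ∎

### A.4 Proof of Theorem 3 (Passing below the cube root)

Put $\lambda=(m^3/n)^{1/10}$ and $a=\lambda/\sqrt m$. We may assume $\lambda\le1/4$.

Let $\hat\theta_j$ be the training mean of $W_j=(2Y-1)X_j$, truncated to $[-1/2,1/2]$. For $I\subseteq[p]$, a subscript $I$ on a parameter vector sets its coordinates outside $I$ to zero. The procedure will choose a set $I$ and output $f=\pi_{\hat\theta_I}$.

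**Reduction to variable selection.** Condition on $D$, $I$ and the seed of the test. The $p$-value then depends only on the validation responses and the covariates in $I\cup J$. By the chain rule, the Kullback–Leibler divergence from one such observation of $V$ to one of $V^0$ is at most

$$
\mathrm{KL}\big(P_{\theta_{I\cup J}}\,\|\,P_{\hat\theta_I}\big)\le\tfrac43\|\theta_{I\cup J}-\hat\theta_I\|_2^2 .
$$

Here we used that the divergence between signs with means $t$ and $t'$ is at most $(t-t')^2/(1-t'^2)$. Pinsker's inequality gives

$$
\sup_u|\delta(u)|\le E_J\min\big\{1,\sqrt m\,\|\theta_{I\cup J}-\hat\theta_I\|_2\big\}, \tag{4}
$$

where $E_J$ averages over the seed of the test.

There are only finitely many deterministic rules $D\mapsto I$, and their mixtures form a compact set. By the minimax theorem, it suffices to find a rule with the required average risk for each finitely supported prior on $\theta$.

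Fix such a prior. Define

$$
h_j^{\pm}=P(\pm\theta_j\ge2a\mid D),\qquad I=\{j:\max(h_j^+,h_j^-)\ge\lambda\}.
$$

**Omitted covariates.** Let $\mathcal E_1$ be the event that some $j\in J\setminus I$ has $|\theta_j|\ge2a$. Given $D$, the set $J$ is independent of $\theta$. Hence $P(\mathcal E_1)\le2s\lambda$.

**Wrongly included covariates.** Let $\mathcal E_2$ be the event that some $j\in I$ has $|\theta_j|\le a$. If $\{\theta_j\ge2a\}$ has prior probability zero, then $h_j^+=0$ and it causes no inclusion. Otherwise $h_j^+>0$, and we put $O_j=P(\theta_j\le a\mid D)/h_j^+$. Then

$$
\begin{aligned}
P(h_j^+\ge\lambda,\ \theta_j\le a)&=E\big[h_j^+O_j1\{h_j^+\ge\lambda\}\big]\\
&\le E\big[1\{\theta_j\ge2a\}\,O_j1\{O_j\le1/\lambda\}\big].
\end{aligned} \tag{5}
$$

The posterior depends on $D$ only through the counts $B_1,\dots,B_p$, where $B_j$ is the number of training observations with $W_j=1$. Increasing $B_j$ by one multiplies the likelihood by $\exp(2\operatorname{artanh}\theta_j)$. It therefore multiplies $O_j$ by at most

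$$
\exp\{2\operatorname{artanh}(a)-2\operatorname{artanh}(2a)\}\le e^{-2a}.
$$

With the other counts fixed, summing a geometric series gives

$$
\sum_{B_j=0}^nO_j1\{O_j\le1/\lambda\}\le\frac1{\lambda(1-e^{-2a})}\le\frac1{\lambda a}.
$$

Given $\theta$, the count $B_j$ is independent of the other counts. It is binomial with success probability in $[1/4,3/4]$, so each of its values has probability at most $C_0/\sqrt n$ for an absolute constant $C_0$. Thus (5) is at most $C_0P(\theta_j\ge2a)/(\lambda a\sqrt n)$.

The same argument applies to $h_j^-$. At most $1/(16a^2)$ coordinates satisfy $|\theta_j|\ge2a$. Summing over $j$ gives

$$
P(\mathcal E_2)\le\frac{C_0}{16\lambda a^3\sqrt n}=\frac{C_0\lambda}{16}.
$$

**Conclusion.** Outside $\mathcal E_1\cup\mathcal E_2$,

$$
\|\theta_{I\cup J}-\hat\theta_I\|_2\le2a\sqrt s+\Big\{\sum_{j:|\theta_j|>a}(\hat\theta_j-\theta_j)^2\Big\}^{1/2}.
$$

Given $\theta$, the sum has at most $1/(4a^2)$ terms, each with mean at most $1/n$. By (4), the average risk is at most

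$$
P(\mathcal E_1)+P(\mathcal E_2)+2a\sqrt{sm}+\frac{\sqrt m}{2a\sqrt n}. \tag{6}
$$

The third term equals $2\lambda\sqrt s$, and the fourth is at most $\lambda^4/2$. Hence (6) is at most $Cs\lambda$. ∎

### A.5 Proof of Theorem 4 (Rejection above the cube root)

Put

$$
a=(mn^{1/3})^{-1/4},\qquad \varepsilon=(a^3\sqrt n+a^2)^{1/3}.
$$

The assumption gives $ma^2\to\infty$ and $\varepsilon\to0$. We take $n$ large enough that $a\le1/2$ and $\varepsilon\le1$.

**The prior.** The training log-likelihood ratio of $\theta_j=a$ against $\theta_j=0$ is

$$
\Lambda_j=\sum_{i=1}^n\log(1+aW_{ij}).
$$

When $\theta_j=a$, its variance is $n(1-a^2)\operatorname{artanh}^2a\le na^2$. It therefore lies in an interval of length $4a\sqrt n$ with probability at least $3/4$. Cover this interval by intervals of length $2\varepsilon$. One of them, with center $\Lambda^*$, satisfies

$$
\beta:=P(|\Lambda_j-\Lambda^*|\le\varepsilon\mid\theta_j=a)\ge\frac{3/4}{2a\sqrt n/\varepsilon+1}.
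$$

Set $q=1/(1+e^{\Lambda^*})$ and $p=\lceil\varepsilon/(qa^2)\rceil$. Independently for $j\le p$, let $\theta_j=a$ with probability $q$, and let $\theta_j=0$ otherwise.

We have $E\|\theta\|_2^2\le\varepsilon+a^2\to0$. Conditioning this product prior on $\|\theta\|_2\le1/2$ therefore changes all probabilities by $o(1)$. The conditioned prior is the one in the theorem, and we may calculate under the product prior.

**The selection rule.** The posterior is a product measure, and the posterior odds of $\theta_j=a$ are $e^{\Lambda_j-\Lambda^*}$. Call $j$ *undecided* if $|\Lambda_j-\Lambda^*|\le\varepsilon$. The number of undecided covariates is binomial, with mean at least

$$
pq\beta\ge\frac{3\varepsilon/4}{2a^3\sqrt n/\varepsilon+a^2}\ge\frac{3}{8\varepsilon}\to\infty .
$$

Let $J$ consist of the first $s$ undecided covariates. If there are fewer than $s$, which has probability $o(1)$, choose $J$ arbitrarily. Each sign pattern of $X_J$ has probability at least $4^{-s}$. This proves the statement about group sizes.

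Condition on $D$, $f$, and the coordinates of $\theta$ outside $J$. With probability tending to one, all of $J$ is undecided and $\sum_{j\notin J}\theta_j^2\le1/4$. On this event, each value of $\vartheta=(\theta_j)_{j\in J}\in\{0,a\}^s$ has conditional probability at most

$$
(1+e^{-\varepsilon})^{-s}=2^{-s}+o(1). \tag{7}
$$

**A fit can suit only one value of $\vartheta$.** For a sign pattern $x\in\{-1,1\}^s$, the mean residual of its group is

$$
\begin{aligned}
\mu_x(\vartheta)&=E\big[\{Y-f(X)\}1\{X_J=x\}\big]\\
&=2^{-s-1}\Big\{A_x^+\prod_{j\in J}(1+\vartheta_jx_j)-A_x^-\prod_{j\in J}(1-\vartheta_jx_j)\Big\},
\end{aligned}
$$

where

$$
A_x^+=E\{1-f(x,X_{-J})\mid Y=1\},\qquad A_x^-=E\{f(x,X_{-J})\mid Y=0\}.
$$

These two numbers are nonnegative and do not depend on $\vartheta$.

The two conditional laws of $X_{-J}$ have squared Hellinger affinity $\prod_{j\notin J}(1-\theta_j^2)\ge3/4$. Their total variation distance is therefore at most $1/2$. It follows that $A_x^++A_x^-\ge1/2$.

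Take $\vartheta\ne\vartheta'$, and choose $x_j=\operatorname{sign}(\vartheta_j-\vartheta_j')$ wherever they differ. Suppose that $k$ differences are positive and $k'$ are negative, so that $k+k'\ge1$. The factors from the other coordinates have product at least $2^{-s}$. Hence

$$
\prod_j(1+\vartheta_jx_j)-\prod_j(1+\vartheta_j'x_j)\ge2^{-s}\{(1+a)^k-(1-a)^{k'}\}\ge2^{-s}a .
$$

In the same way,

$$
\prod_j(1-\vartheta_j'x_j)-\prod_j(1-\vartheta_jx_j)\ge2^{-s}a .
$$

Thus $\mu_x(\vartheta)-\mu_x(\vartheta')\ge4^{-s-1}a$. Consequently, at most one value of $\vartheta$ satisfies $\max_x|\mu_x(\vartheta)|<4^{-s-1}a/2$.

For every other value, some group has a residual sum with absolute mean at least $4^{-s-1}ma/2$ and variance at most $m$. Its denominator in $T$ is at most $m/4$. Since $ma^2\to\infty$, Chebyshev's inequality gives $T\to_p\infty$, uniformly over these values and over the conditioning variables. Together with (7), this proves the theorem. ∎

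## Appendix B: The Role of the Dimension

**No procedure converges uniformly when $p$ is large.** Let $p\ge4^n$. Choose $j$ uniformly, set $\theta_j=1/2$, and set the other coordinates to zero. Then $X$ is uniform on the cube and $\pi(x)=1/2+x_j/4$. Each index has posterior probability at most $3^n/p$.

Let $g(x)=1$ if $f(x)\ge1/2$, and $g(x)=-1$ otherwise. By Bessel's inequality, at most four indices $k$ satisfy $E\{g(X)X_k\}>1/2$. With probability at least $1-4(3/4)^n$, the true index is not among them. In that case $g(x)\ne x_j$ on a set of probability at least $1/4$, and on this set $|f-\pi|\ge1/4$.

**Theorem 4 needs a large dimension.** Fix $s$, and suppose that $m=o(\sqrt n)$ and $m\log(2p)=o(n)$. Then we can choose $a$ such that

$$
ma^2\to0,\qquad \frac{m+\log(2p)}{na^2}\to0 .
$$

In the proof of Theorem 3, use the rule $I=\{j:|\hat\theta_j|\ge3a/2\}$. For every $\theta$, Hoeffding's inequality gives $P(\mathcal E_1\cup\mathcal E_2)\le2pe^{-na^2/8}\to0$. Hence (6) tends to zero uniformly, and every test satisfying Condition 4 is passable.
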